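# The Order-Optimal Latency–Reliability–Load Trade-off of Single-Hop Extreme Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Extreme edge computing (EEC) accelerates a task by dividing it among nearby devices. Its spatiotemporal analysis has so far evaluated particular offloading rules, with competing requesters represented by averages. This paper determines, up to constant factors, what the best policy can achieve when interference and competition for devices are generated by the traffic itself. We consider an infinite millimeter-wave network with Poisson workers and arrivals, single-hop offloading at constant power, deterministic execution times, and cost-free signaling and result return. Let $W$ be the task size, $D$ the deadline, $S$ the largest segment size, and $V$ the mean number of line-of-sight (LoS) workers. Let the load $\rho\le1$ be bounded away from zero. For an LoS path-loss exponent above two, a small deadline-miss probability $\varepsilon$ is attainable if and only if, up to constant factors,
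$$\min\{D,S,V\}\ \gtrsim\ \Big(1+\frac WD\Big)\ln\frac1\varepsilon+\ln^{3/2}\frac1{1-\rho+\varepsilon}.$$
For exponent two, the necessary and sufficient conditions differ by at most a logarithmic factor. The law gives the order of the minimum deadline and an order-optimal segmentation, even at full load. The converse extends to exponential execution times and device failures. So does achievability, for codable tasks with a fixed load margin and $\min\{D,W\}\gtrsim\ln^2(1/\varepsilon)$.

**Index Terms**—Extreme edge computing, task segmentation, stochastic geometry, spatiotemporal modeling, scaling laws, random matching.

## I. Introduction

Many services planned for future wireless networks need a large computation to be finished by a deadline. Remote clouds are often too far away for this purpose. Multi-access edge computing (MEC) moves servers closer to the users, but a server becomes congested as its load approaches capacity. EEC instead recruits the users' own equipment. A requester cuts its task into segments and sends them over device-to-device (D2D) links to extreme edge devices (EEDs), which execute them in parallel.

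Nabil et al. [1] developed a spatiotemporal model of EEC from stochastic geometry (SG) and an absorbing Markov chain. Their numerical results show that an intermediate number of segments minimizes delay, and suggest that pooling EEDs makes EEC more tolerant of congestion than MEC. This raises a basic question: how fast and how reliable can EEC be at a given load, under the best possible orchestration?

The question is difficult because the decisions of different requesters are coupled. Finer segmentation shortens execution but creates more transmissions. Longer links reach more EEDs but leave room for fewer simultaneous transmissions. Every EED used by one requester is taken from its neighbors, who must then look elsewhere. A spatially averaged success probability does not capture these effects.

In this paper, we keep these couplings and prove matching necessary and sufficient conditions, under the assumptions of Section III-A. The contributions are as follows.

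- We prove a converse for every single-hop policy, including policies with unequal segments, replication, coding, and global knowledge of the network.
- We construct an online policy with equal, uncoded segments. It meets the converse up to constants when the LoS path-loss exponent exceeds two, and up to a logarithm when the exponent equals two.
- For exponents above two, we obtain the order of the minimum deadline and an order-optimal segmentation. When enough EEDs are in range and segments may be large enough, load affects the deadline only through the term $\ln^{3/2}(1/(1-\rho+\varepsilon))$.
- We extend the converse to exponential execution times and device failures. We match it for codable tasks with a fixed load margin, when $\min\{D,W\}\gtrsim\ln^2(1/\varepsilon)$.

Section II discusses related work. Section III presents the baseline model and the main results, and Section IV treats random execution times and failures. Section V draws design consequences, and Section VI concludes. The theorems are proved in the appendices.

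## II. Related Work

SG and queueing theory have been combined to analyze MEC latency by Ko et al. [2], and to dimension edge inference systems by Anguera Peris and Jaldén [3]. Xing et al. [4] optimize the assignment of one user's tasks to D2D helpers. Li et al. [5] characterize the capacity region of distributed computing networks. The closest model to ours is that of [1], from which we take the radio model and the sequential offloading of segments. That work evaluates random and location-aware selection, and represents congestion by an average intensity of idle workers.

Scaling laws over all policies are well established for data delivery, notably through Gupta and Kumar [6] and El Gamal et al. [7]. We use two ideas from [6]: a long link consumes a large area, and a periodic cell schedule keeps interference bounded.

The exponent $3/2$ in our law originates in planar random matching. Leighton and Shor [8] determined the minimax distance for matching random points to a grid. The related up-right matching problem was analyzed in [8]–[10]; see also [11]. We use these results as stated tools. Kanoria [12] characterizes the average distance in dynamic spatial matching, and Sentenac et al. [13] study online matching with a limited range. These models contain neither interference nor divisible tasks.

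Our treatment of temporal randomness is closest to Kanoria, Montanari, Tse, and Zhang [14]. For power grids on lattices, they show that linear control of storage and flows makes shortfalls exponentially small, with time acting as an additional averaging dimension. Lemma 4 is an explicit integer-valued version of that idea, built from a finite-energy flow of the kind used in [15].

Table I summarizes the comparison. To our knowledge, no earlier work gives matching bounds for EEC with random locations, interference, and deadlines.

**Table I. Summary of related work**

| Work | Random locations | Interference | Task segmentation | Limits over all policies |
|---|---|---|---|---|
| Spatiotemporal MEC [2], [3] | ✓ | ✓ | × | × |
| Spatiotemporal EEC [1] | ✓ | ✓ | ✓ | × |
| Wireless scaling laws [6], [7] | ✓ | ✓ | × | ✓ |
| Random matching [8]–[12] | ✓ | × | × | ✓ |
| Storage control on lattices [14] | × | × | × | ✓ |
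| **This work** | ✓ | ✓ | ✓ | ✓ |

## III. The Baseline Trade-off Analysis

### A. Baseline System Model

Time is divided into slots, each long enough for one transmission attempt. The EEDs, or workers, form a static Poisson point process (PPP) $\Phi\subset\mathbb R^2$ of intensity $\nu$. Each worker executes one unit of work per slot.

At the start of every slot, new requesters appear according to an independent PPP of intensity $\lambda$. Each has a divisible task of $W$ units, due within $D$ slots. In the notation of [1], $W=1/(\mu_f\tau_c)$. The load is $\rho=\lambda W/\nu$, and we assume $\rho_0\le\rho\le1$ for a fixed $\rho_0>0$.

In one slot, a requester may transmit one segment of size at most $S\le W$ to one worker within the LoS radius $R_L$. The choice $S=W$ corresponds to [1], where the duration of an attempt does not depend on the segment size. Workers can store segments and can receive while computing. They do not relay, and requesters do not compute. Control signaling, acknowledgments, and result return are cost-free.

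All requesters transmit at the same power in the same band. The path gain at distance $d$ is
$$g(d)=\begin{cases}C_Ld^{-\alpha_L},&d\le R_L,\\ C_Nd^{-\alpha_N},&d>R_L,\end{cases}$$
where $2\le\alpha_L\le\alpha_N$ and $\alpha_N>2$. Fading gains are unit-mean gamma variables with shape $N_L$ on LoS links and $N_N$ on other links, independent across links and slots. Combined antenna gains lie in a fixed interval $[G_{\min},G_{\max}]\subset(0,\infty)$, which covers sectored antennas. A transmission over distance $d_0$ succeeds when its signal-to-interference-plus-noise ratio satisfies
$$\frac{h_0G_0\,g(d_0)}{\sigma^2+\sum_{i\ne0}h_iG_i\,g(d_i)}>\xi .$$
Here $h_i$ and $G_i$ are the fading and antenna gains, and the sum runs over the other requesters that actually transmit in that slot.

A *policy* makes all admission, segmentation, transmission, and execution decisions. It may use $\Phi$, the entire history, and independent randomness. It does not know the current or future fading. A task is completed only if its segments executed by the deadline have total size at least $W$. This requirement also applies to replicated or coded segments. Executing every part of a partition of the task is sufficient.

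A task that is not completed is *lost*. The loss probability of a policy is
$$p=\limsup_{k\to\infty}\frac{\mathbb E[\text{number of lost tasks arriving in }[0,k)^2\text{ in the first }k\text{ slots}]}{\lambda k^3}.$$
Thus $1-p$ is the task completion probability, and $p$ is the share of traffic that EEC leaves to a fallback such as MEC. A target $\varepsilon$ is *attainable* if some policy has $p\le\varepsilon$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\rho_0$ and the radio parameters, including $R_L$. They do not depend on $\nu,W,S,D,\rho$, or $\varepsilon$. We write $x\asymp y$ when $cy\le x\le Cy$, and $x^+=\max\{x,0\}$.

### B. Limits on Every Offloading Policy

Define
$$V=\pi\nu R_L^2,\qquad M=\min\{D,S,V\},\qquad K=\frac{MD}{W}. \tag{1}$$
Informally, a link that reaches past $m$ workers occupies the channel of about $m$ workers for a slot. It pays for itself only if it carries about $m$ units of work, and it can usefully carry at most $\min\{D,S\}$. Hence $M$ is the number of workers on which a requester can effectively draw. The quantity $K$ is the number of tasks these workers can execute within one deadline.

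**Theorem 1.** *In the baseline model, every policy satisfies*
$$p\ge c\,e^{-C\min\{K,M\}} \tag{2}$$
*and*
$$1-\rho+p\ge c\,e^{-CM^{2/3}}. \tag{3}$$

*Proof:* See Appendix A.

Bound (2) comes from bursts of arrivals and from regions without workers. Bound (3) comes from much larger regions with irregular boundaries. Such a region has only a slight relative shortage of workers, but interference prevents the excess work from crossing its boundary fast enough.

### C. An Order-Optimal Offloading Policy

For $0<y\le V$, define the increasing function
$$\varphi(y)=\begin{cases}y,&\alpha_L>2,\\ y/\ln(eV/y),&\alpha_L=2.\end{cases}$$
Every task is cut into $n$ segments of size $s=W/n$. Put $H=\varphi(\min\{s,V\})$, and let $m$ be the largest perfect square not exceeding $\theta H$, where $\theta$ is a small constant.

Slots are grouped into *frames* of $F=\lfloor D/4\rfloor$ slots. Thus $m$ workers can execute $\mu=mF/W$ tasks per frame. An *epoch* consists of $T$ working frames and one final frame in which arrivals are rejected. The policy has five parts, with $\theta,\eta,\kappa$, and $T$ specified in Appendix B.

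1. **Crews.** The plane is tiled by square cells of side $\ell$, where $\nu\ell^2=(1+\eta)m$. Apart from rare exceptions, each cell is given its own *crew* of exactly $m$ workers, all within distance $\ell$ of the cell (Lemma 3).
2. **Admission.** A cell receives on average $\rho(1+\eta)\mu$ tasks per frame. If this exceeds $\mu$, tasks are rejected independently to reduce the mean to $\mu$. Otherwise, an independent Poisson number of dummy tasks raises the mean to $\mu$. Dummy tasks are counted but never transmitted.
3. **Balancing.** At the end of working frame $t$, each cell assigns some of its own new tasks to the crews of its four neighbors. The numbers are the outgoing flows of Lemma 4, or as many tasks as the cell has. The remaining tasks go to its own crew. Each crew deals segments to its workers cyclically, continuing the cycle from frame to frame.
4. **Transmission.** These segments are sent during frame $t+1$, with retransmissions. The $\kappa^2$ cosets of $\kappa\mathbb Z^2$ in the cell lattice are active in turn. At most one requester transmits in each active cell.
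5. **Execution.** Delivered segments join their workers' first-come first-served queues at the start of frame $t+2$. A segment is discarded if it is undelivered after frame $t+1$ or unfinished after frame $t+3$.

Each segment travels one short hop. Load nevertheless moves over long distances, because a cell that accepts tasks from one side can assign its own tasks to the other side.

**Theorem 2.** *In the baseline model, let $s=W/n\le\min\{S,D/16\}$ and $H=\varphi(\min\{s,V\})$. There is a policy using $n$ equal, uncoded segments per task for which*
$$p\le C\,e^{-c\min\{HD/W,\;H\}}+\Big(C\,e^{-cH^{2/3}}-(1-\rho)\Big)^+. \tag{4}$$

*Proof:* See Appendix B.

### D. The Latency–Reliability–Load Law

For a target $\varepsilon\le\rho_0$, write
$$a=\ln\frac1\varepsilon,\qquad b=\ln^{3/2}\frac1{1-\rho+\varepsilon}.$$

**Theorem 3.** *In the baseline model, there are constants $\varepsilon_0,c,C>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. If $\varepsilon$ is attainable, then*
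$$M\ge c\Big(\frac{Wa}{D}+a+b\Big). \tag{5}$$
*Conversely, $\varepsilon$ is attainable if*
$$\varphi(M)\ge C\Big(\frac{Wa}{D}+a+b\Big). \tag{6}$$

*Proof:* See Appendix C.

The two conditions agree up to constants whenever $\alpha_L>2$. They also agree for $\alpha_L=2$ when LoS availability is the bottleneck, that is, when $M\asymp V$.

## IV. Advanced Trade-off Analysis

### A. Advanced System Model

We now let a segment of size $w$ require an independent exponential execution time of mean $w$, as in [1]. This time is not known in advance, and an execution may be aborted. To represent EED failure, the result of each finished execution is lost independently with a fixed probability $f\in[0,1)$.

A task is *codable* if, for any $n\ge n_0$, it can be encoded into $n$ segments of size $W/n_0$ such that any $n_0$ results complete it. Matrix multiplication with maximum distance separable codes is the standard example [16].

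### B. Random Execution Times and EED Failure

**Theorem 4.** *In the advanced model:*

*(i) Theorem 1 and the necessary condition (5) remain valid.*

*(ii) Suppose that tasks are codable and that $\rho\le(1-f)(1-\delta)$ for a fixed $\delta>0$. Then $\varepsilon\le\varepsilon_0$ is attainable if (6) holds and $\min\{D,W\}\ge Ca^2$. In this part, the constants may also depend on $f$ and $\delta$.*

*Proof:* See Appendix D.

## V. Design Insights

This section concerns the baseline model with $\alpha_L>2$ and $\varepsilon\le\varepsilon_0$. The constants in our proofs are large, so the results describe scaling. They are not numerical predictions for small systems, such as the default setting of [1], where $V\approx22$.

### A. Reliability and Minimum Deadline

Let $p^*$ be the infimum of $p$ over all policies. Appendix C shows that $n$ can be chosen with $H\asymp M$. For sufficiently large $K$ and $M$, Theorems 1 and 2 therefore give
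$$\ln\frac1{p^*}\asymp\begin{cases}\min\{K,M\},&1-\rho\ge Ce^{-cM^{2/3}},\\ \min\{K,M^{2/3}\},&\rho=1.\end{cases}$$
A stretched-exponentially small capacity margin thus gives a reliability exponent of the same order as a constant margin.

**Corollary 1.** *If $\min\{S,V\}<c(a+b)$, no deadline makes $\varepsilon$ attainable. If $\min\{S,V\}\ge C(a+b)$, the smallest deadline that does so satisfies*
$$D^*\asymp\sqrt{Wa}+\frac{Wa}{\min\{S,V\}}+b .$$

*Proof:* Put $U=\min\{S,V\}$. Up to constants, (5) and (6) both amount to the four conditions $D^2\gtrsim Wa$, $DU\gtrsim Wa$, $D\gtrsim a+b$, and $U\gtrsim a+b$. The last gives $a\lesssim W$, so the term $a$ is absorbed by $\sqrt{Wa}$. ∎

Since $b\le a^{3/2}$, the last term is at most the first when $a\le\sqrt W$. In that range, provided $\min\{S,V\}\ge Ca^{3/2}$, raising the load from $\rho_0$ to $100\%$ costs only a constant factor in the deadline.

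### B. Optimal Task Segmentation

**Corollary 2.** *Consider policies whose segments all have size $W/n\le S$. If $\min\{W/n,V\}<c(a+b)$, none attains $\varepsilon$. If $\min\{W/n,V\}\ge C(a+b)$, the smallest deadline at which one attains $\varepsilon$ satisfies*
$$D^*(n)\asymp\frac Wn+na+\frac{Wa}{V}.$$

*Proof:* Executing one segment requires $D\ge W/n$. The other necessary conditions follow from (5) with $S=W/n$. Sufficiency follows from (4), by the calculation in Appendix C. ∎

This establishes, up to constants and with all requesters competing, the U-shaped dependence on $n$ that [1] observes for average delay. For $S=W$ and $\min\{W,V\}\ge C(a+b)$, there is an order-optimal choice
$$n^*\asymp\min\Big\{\sqrt{W/a},\ \frac{W}{a+b}\Big\}.$$
Stricter deadline reliability and heavier load therefore favor fewer segments. Larger segments allow a congested region to export more work per transmission.

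### C. Comparison with an Isolated MEC Server

**Proposition 1.** *Suppose that an isolated server, as fast as $m_0$ workers, receives Poisson tasks at load $\rho\in[\rho_0,1]$. If $K_0=m_0D/W\ge1$, then every policy has $1-\rho+p\ge\rho_0/(65K_0)$, even with instantaneous communication.*

*Proof:* Choose an interval whose number of arrivals $Z$ has mean $z\in[64K_0^2,65K_0^2]$. At most $z/\rho+K_0$ of these tasks can be completed. The second and fourth central moments of $Z$, with Hölder's inequality, give $\mathbb E(Z-z)^+\ge\sqrt z/4\ge2K_0$. Averaging over such intervals gives $zp\ge K_0-z(1-\rho)/\rho$, which implies the claim. ∎

At full load, the loss of an isolated server can therefore decay only inversely with its capacity. The optimal EEC loss decays as a stretched exponential in the number of workers on which a requester can draw.

## VI. Conclusion and Future Work

This paper determined the order of the best trade-off among deadline, reliability, and load in single-hop EEC, with a possible logarithmic gap when $\alpha_L=2$. The random timing of tasks contributes the term $(W/D)\ln(1/\varepsilon)$. The random placement of workers contributes the remaining terms, including the power $3/2$ near full load. For deterministic execution, equal uncoded segments achieve the law, so unequal segments, replication, and coding can improve only its constants when $\alpha_L>2$.

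Several questions remain open. These include the sharp constants, the gap at $\alpha_L=2$, and achievability for exponential execution times without a load margin. Relaying, power control, and signaling costs lie outside our model and may change the law.

## Appendix A: Proof of Theorem 1

We use the following published result.

**Fact 1** ([9], [10]). *Let $X$ and $X'$ be independent samples of $N$ independent uniform points in a square. Match as many points of $X$ as possible to distinct points of $X'$ lying above and to their right. For all large $N$, the expected number of unmatched points of $X$ is at least $c\sqrt N\ln^{3/4}N$.*

The *useful work* of a set of tasks is the total size of their segments executed by the respective deadlines. A completed task accounts for at least $W$ useful work. We need two properties of execution, and only in conditional expectation.

- **(E1)** For tasks whose lifetimes lie within a given period of $t$ slots, one worker supplies at most $t$ useful work.
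- **(E2)** One delivered segment supplies at most $\min\{S,D\}$ useful work.

Define $r$ by $\pi\nu r^2=M$. If $M=V$, no link is longer than $r$. Otherwise $\min\{S,D\}=M$. In both cases, a delivery over a link longer than $r$ supplies at most $M$ useful work.

**Lemma 1.** *Fix a slot and a square $Q$ of side $u$. Condition on $\Phi$, all arrivals, and the history up to the decisions for that slot. The expected number of successful transmissions from $Q$ over links longer than $u$ is at most $C$.*

*Proof:* Suppose that $k\ge2$ such transmissions are attempted. Fix one, of length $d\in(u,R_L]$. The other $k-1$ transmitters are within $d+\sqrt2u\le3d$ of its receiver.

We have $g(d')\ge cg(d)$ for every $d'\le3d$. This is immediate if $d'\le R_L$. If $d'>R_L$, both distances lie in $[R_L/3,3R_L]$, where $g$ is bounded above and below.

Success therefore requires $h_0\ge c\sum_{i=1}^{k-1}h_i$. By the Chebyshev and Markov inequalities, its probability is at most
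$$\mathbb P\Big\{\sum_{i=1}^{k-1}h_i<\frac{k-1}2\Big\}+\mathbb P\Big\{h_0\ge\frac{c(k-1)}2\Big\}\le\frac Ck.$$
Summing over the $k$ transmissions proves the lemma. ∎

Call a subset of a square $B$ *monotone* if, within $B$, it is closed under moving up and right, or closed under moving down and left. We write $|A|$ for area and $\Phi(A)$ for the number of workers in $A$.

**Lemma 2.** *Let $B$ be a square of side $L\ge r$, and put $N=\nu L^2$. For a constant $C_1$, every policy satisfies*
$$\rho Np\ge\mathbb E\Big[\Big(\sup_{A}\{\rho\nu|A|-\Phi(A)\}-C_1\sqrt{NM}\Big)^+\Big], \tag{7}$$
*where the supremum is over monotone $A\subset B$.*

*Proof:* Fix a realization of $\Phi$, a monotone set $A$, and an interval of $t$ slots. The boundary $\partial A$ lies in the union of $\partial B$ and a monotone curve of length at most $2L$. Hence, for $u\le L$, the points within $2u$ of $\partial A$ can be covered by $CL/u$ squares of side $u$.

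Consider the tasks that arrive during the interval at points of $A$ farther than $r$ from $\partial A$. Their expected total size is at least $t(\rho\nu|A|-C\nu rL)$. Their lifetimes lie within $t+D$ slots, so workers in $A$ supply at most $(t+D)\Phi(A)$ useful work to them. All other useful work uses links that cross $\partial A$ and are longer than $r$.

A crossing link of length in $(u,2u]$, where $u=2^jr\le L$, starts within $2u$ of $\partial A$. By Lemma 1, at most $CL/u$ such links succeed per slot in expectation. Links longer than $L$ contribute at most $C$, by Lemma 1 with $Q=B$. Summing over $j\ge0$ gives $CL/r$ deliveries per slot, each supplying at most $M=\pi\nu r^2$.

Since $\nu rL=\sqrt{NM/\pi}$, the expected total size of the lost tasks arriving in $B$ during the interval is at least
$$t\rho\nu|A|-(t+D)\big(\Phi(A)+C_1\sqrt{NM}\big).$$
It is also nonnegative. Take the supremum over $A$ and average over $\Phi$. The resulting bound holds for every translate of $B$ and of the interval, and the expected offered work in each is $t\rho N$. Tiling space and time, and then letting $t\to\infty$, gives (7). ∎

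*Regions without workers.* Take $N=C_2M$, where $C_2=\max\{1,(2C_1/\rho_0)^2\}$. With probability $e^{-N}$, the square $B$ is empty. Taking $A=B$, the expression inside the expectation in (7) is then at least $\rho N/2$. Thus
$$p\ge\tfrac12e^{-C_2M}. \tag{8}$$

*Bursts of arrivals.* Let $Z$ count the arrivals in a square $Q$ of side $r$ during $D$ slots. It is Poisson with mean $z=\rho K/\pi$. The lifetimes of these tasks lie within $2D$ slots.

The expected number of workers within distance $r$ of $Q$ is at most $9\nu r^2\le3M$. Every other worker must be reached over a link longer than $r$. By (E1), (E2), and Lemma 1, the expected useful work given $Z$ is at most $CMD$. The expected number of completed tasks given $Z$ is therefore at most $C_3z$, for a constant $C_3\ge1$.

Put $k=\lfloor2C_3z\rfloor$. The expected number of lost tasks is at least
$$\mathbb E(Z-C_3z)^+\ge\frac{k+1}{2}\,\mathbb P\{Z=k+1\}=\frac z2\,\mathbb P\{Z=k\}\ge\frac z2\,e^{-z}(2C_3)^{-2C_3z},$$
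where the last step uses $k!\le k^k$. Tiling space and time gives $p\ge\frac12e^{-CK}$. Together with (8), this proves (2).

*Large regions with a shortage of workers.* Let $N$ be a large integer, and apply Fact 1 in $B$. By the deficiency form of Hall's theorem, the number of unmatched points is the maximum of $X(A)-X'(A)$ over sets $A$ closed under moving up and right. Since $X(B)=\nu|B|$,
$$X(A)-X'(A)=\big(\nu|B\setminus A|-X(B\setminus A)\big)+\big(\nu|A|-X'(A)\big).$$
Both $A$ and $B\setminus A$ are monotone. Hence $\mathbb E\sup_A\{\nu|A|-X(A)\}\ge c\sqrt N\ln^{3/4}N$, with the supremum over monotone sets.

We can couple $X$ with $\Phi\cap B$ so that they differ in $|\Phi(B)-N|$ points. This difference has mean at most $\sqrt N$. Consequently, (7) gives
$$\rho Np\ge c\sqrt N\ln^{3/4}N-\sqrt N-(1-\rho)N-C_1\sqrt{NM}.$$
Choose $N=\lceil\exp(C(1+M)^{2/3})\rceil$, with $C$ large enough that $N\ge M$ and $c\ln^{3/4}N\ge2+C_1\sqrt M$. Then $1-\rho+p\ge N^{-1/2}$, which proves (3). ∎

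## Appendix B: Proof of Theorem 2

We may assume that $H$ and $HD/W$ exceed any prescribed constant. Otherwise, (4) holds trivially for a large enough $C$. Once $\theta$ is fixed, we therefore have
$$F\ge D/8\ge2s,\qquad m\asymp H,\qquad \mu\asymp HD/W,$$
with $m$ and $\mu$ as large as needed. We use the Leighton–Shor theorem in the following form.

**Fact 2** ([8]; for this tail bound, see [11, Ch. 4]). *There is a universal constant $C_0$ with the following property. Let $N\ge4$ be a perfect square, and divide the unit square into $N$ equal subsquares. With probability at least $1-C_0\exp(-\ln^{3/2}N/C_0)$, a sample of $N$ independent uniform points can be matched bijectively to the subsquare centers with all distances at most $C_0N^{-1/2}\ln^{3/4}N$.*

**Lemma 3.** *For every sufficiently large perfect square $m$, there is $\eta\in(0,1]$ with $\eta\le Ce^{-cm^{2/3}}$ for which the following holds. Cells of area $\ell^2=(1+\eta)m/\nu$ can be given disjoint crews of $m$ workers within distance $\ell$, in such a way that each cell lacks a crew with probability at most $Ce^{-cm}$.*

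*Proof:* Let $k$ be the largest integer for which $N=k^2m\le\exp((m/C_0^2)^{2/3})$. For large $m$, we have $k\ge1$, and $N$ is at least a quarter of this upper bound. Put $\eta=N^{-1/4}$, and group the cells into $k\times k$ blocks.

The number of workers in a block is Poisson with mean $(1+\eta)N$. It is below $N$ with probability at most $e^{-\sqrt N/4}\le Ce^{-cm}$. Otherwise, select $N$ of these workers at random. They are independent and uniform in the block.

By Fact 2, except with probability $Ce^{-cm}$, they can be matched to the grid of $N$ centers within distance
$$k\ell\,C_0N^{-1/2}\ln^{3/4}N=\ell\,C_0m^{-1/2}\ln^{3/4}N\le\ell .$$
Each cell contains exactly $m$ centers. The workers matched to them form its crew. ∎

Index the cells by $x\in\mathbb Z^2$. Within an epoch, let $Z(x,t)$ count the admitted and dummy tasks of cell $x$ in frame $t=1,\dots,T$. These counts are independent Poisson variables with mean $\mu$.

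A flow $J$ assigns a signed amount $J_i(x)$ to the edge from $x$ to $x+e_i$, for $i=1,2$. Its net outflow is $\operatorname{div}J(x)=\sum_i(J_i(x)-J_i(x-e_i))$.

**Lemma 4.** *Let $\mu\ge64$. There are integer flows $\hat J(\cdot,t)$, determined by the counts of frames before $t$, with the following property. For each cell $x$, with probability at least $1-12Te^{-\mu/2048}$, the following hold for all $t\le T$:*

*(a) $|Z(x,t)-\mu|\le\mu/16$;*

*(b) the flows on the four edges at $x$ have absolute value at most $\mu/8$;*

*(c) $\big|\sum_{t'\le t}\big(Z(x,t')-\operatorname{div}\hat J(x,t')\big)-\mu t\big|\le\mu/8$.*

*Proof:* We spread each fluctuation over a square whose side grows by one cell per frame.

Let $u_j$ be the uniform distribution on $\{0,\dots,j-1\}$. Define $v_j(i)=(i+1)/(j(j+1))$ for $0\le i<j$, and $v_j(i)=0$ otherwise. Then
$$v_j(i)-v_j(i-1)=u_j(i)-u_{j+1}(i).$$
On $\mathbb Z^2$, put $P_j=u_{j+1}\otimes u_{j+1}$ for $j\ge0$. For $j\ge1$, let $\Gamma_j$ be the flow with components
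$$\Gamma_{j,1}=v_j\otimes u_j,\qquad \Gamma_{j,2}=u_{j+1}\otimes v_j .$$
The preceding identity gives $\operatorname{div}\Gamma_j=P_{j-1}-P_j$. Since $\|u_j\|_2^2=1/j$ and $\|v_j\|_2^2\le j/(j+1)^2$,
$$\|P_j\|_2^2=(j+1)^{-2},\qquad\|\Gamma_{j,i}\|_2^2\le(j+1)^{-2}. \tag{9}$$

Write $\zeta=Z-\mu$, and let $*$ denote convolution on $\mathbb Z^2$. Define the finite sums
$$J(\cdot,t)=\sum_{j=1}^{t-1}\Gamma_j*\zeta(\cdot,t-j),\qquad \beta(\cdot,t)=\sum_{j=0}^{t-1}P_j*\zeta(\cdot,t-j).$$
Here $\beta(\cdot,0)=0$, and $P_0$ is the unit mass at the origin. Therefore
$$\beta(x,t)-\beta(x,t-1)=\zeta(x,t)-\operatorname{div}J(x,t). \tag{10}$$

Let $Y$ be any of $\zeta(x,t)$, $\beta(x,t)$, or $J_i(x,t)$. It is a linear combination of independent centered Poisson variables of variance $\mu$. Its coefficients lie in $[0,1]$, and by (9) their squares sum to less than $2$. The inequality $e^y-1-y\le y^2$ for $|y|\le1$ gives $\mathbb Ee^{\psi Y}\le e^{2\mu\psi^2}$ for $|\psi|\le1$. Taking $\psi=\pm1/64$ yields
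$$\mathbb P\{|Y|>\mu/16\}\le2e^{-\mu/2048}.$$
Apply a union bound to $\zeta(x,t)$, $\beta(x,t)$, and the four flows at $x$, over all $t\le T$.

Finally, define $\hat J$ by rounding cumulative flows:
$$\sum_{t'\le t}\hat J_i(x,t')=\Big\lfloor\sum_{t'\le t}J_i(x,t')\Big\rfloor .$$
This changes each flow by less than $1$, and each cumulative net outflow by less than $4\le\mu/16$. Statements (a) and (b) follow, and (c) follows by summing (10). ∎

Take $\theta\le1/(32\pi)$, which ensures $4\ell\le R_L$. Every link used by the policy has length at most $\sqrt5\ell+\ell<4\ell$, so it is LoS. Set $\kappa=10$ if $\alpha_L>2$, and $\kappa=10\lceil\sqrt{\ln(V/m)}\rceil$ if $\alpha_L=2$.

**Lemma 5.** *If $\theta$ is a sufficiently small constant, a cell with at most $2\mu$ tasks to send delivers all their scheduled segments within one frame, with conditional probability at least $1-e^{-m}$.*

*Proof:* The $j$th ring of other active cells contains at most $8j$ transmitters. Each is at distance at least $(\kappa j-5)\ell\ge\kappa j\ell/2$ from the receiver. Let $I$ be the interference with every antenna gain replaced by $G_{\max}$.

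If $\alpha_L>2$, then $g(d)\le Cd^{-\alpha_L}$ for all $d$, and summing over the rings gives $\mathbb EI\le C\ell^{-\alpha_L}$.

If $\alpha_L=2$, use $g(d)\le Cd^{-2}$ for $j\le\max\{1,R_L/(\kappa\ell)\}$, and $g(d)\le Cd^{-\alpha_N}$ for the remaining rings. Since $R_L^2/\ell^2\le V/m$, this gives
$$\mathbb EI\le C(\kappa\ell)^{-2}\ln(V/m)\le C\ell^{-2}.$$

In both cases, the noise is at most $C\ell^{-\alpha_L}$, and the signal is at least $ch_0\ell^{-\alpha_L}$. By Markov's inequality and independence of the fading gains, each attempt succeeds with conditional probability at least $p_s=\frac12\mathbb P\{h_0>C\}>0$. This constant does not depend on $\theta$.

We now choose $\theta$ so that
$$\kappa^2m\le p_ss/8. \tag{11}$$
For $\alpha_L>2$, this is possible because $\kappa^2m\le100\theta s$. For $\alpha_L=2$, the function $y\ln(V/y)$ increases on $(0,V/e]$, so
$$\kappa^2m\le400\,\theta H\ln\frac V{\theta H}\le400\,\theta\Big(2+\ln\frac1\theta\Big)s .$$
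Again, (11) holds for small $\theta$.

By (11) and $F\ge2s$, the cell has at least $\lfloor F/\kappa^2\rfloor\ge F/(2\kappa^2)$ active slots. Until it finishes, its successes dominate independent trials of probability $p_s$. The mean number of successes in these trials is at least $4mF/s$, whereas at most $2\mu n=2mF/s$ are needed. A Chernoff bound gives a failure probability of at most $e^{-mF/(2s)}\le e^{-m}$. ∎

*Meeting the deadline.* Call a cell $x$ *good* in an epoch if all of the following hold.

- The 13 cells within lattice distance two of $x$ satisfy (a)–(c) of Lemma 4.
- The five cells within lattice distance one have crews.
- Cell $x$ delivers all its segments in the prescribed frames.

Put $\omega=\min\{\mu,m\}$. By Lemmas 3–5, $x$ fails to be good with probability at most $CTe^{-c_1\omega}$, for a constant $c_1>0$.

Suppose that $x$ is good, and let $y$ be $x$ or one of its neighbors. Each of $y$ and its neighbors has at least $15\mu/16$ tasks per frame and must export at most $\mu/2$. All flows at $y$ are therefore carried out exactly. Its crew receives $Z(y,t)-\operatorname{div}\hat J(y,t)$ tasks from frame $t$.

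By (c), this crew receives at most $\mu(j+1/4)$ tasks from any $j$ consecutive working frames. Cyclic assignment gives each of its workers an amount of work at most
$$s\Big(\frac{\mu(j+1/4)n}{m}+1\Big)=(j+1/4)F+s\le(j+1)F .$$
Dummy and undelivered segments only reduce this amount. Work from the preceding epoch is gone before the first segments of this epoch join the queues, because of the rejection frame and the discarding rule.

Between the first and the last of $j$ consecutive additions to its queue, a continuously busy worker executes $(j-1)F$ units. Its backlog just after any addition is thus at most
$$\max_{j\ge1}\{(j+1)F-(j-1)F\}=2F .$$
Segments from frame $t$ therefore finish by the end of frame $t+3$. Every admitted task of a good cell is completed within $4F\le D$ slots.

*Counting losses.* Admission rejects a fraction at most $(\rho(1+\eta)-1)^+\le(\eta-(1-\rho))^+$. The final frame of each epoch accounts for a fraction $1/(T+1)$.

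Let $Y$ be the number of real tasks arriving in $x$ during an epoch. It is Poisson with mean at least $\rho_0\mu\ge1$, so $\mathbb EY^2\le2(\mathbb EY)^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E[Y\mathbf 1\{x\text{ is not good}\}]\le\mathbb EY\sqrt{CTe^{-c_1\omega}} .$$
Choosing $T=\lceil e^{c_1\omega/2}\rceil$ gives
$$p\le(\eta-(1-\rho))^++Ce^{-c_1\omega/4}.$$
Substituting $\eta\le Ce^{-cm^{2/3}}$, $m\asymp H$, and $\mu\asymp HD/W$ proves (4). ∎

## Appendix C: Proof of Theorem 3

Take $\varepsilon_0\le\min\{\rho_0,1/e\}$, so that $a\ge1$ and $b\ge0$.

*Necessity.* If $p\le\varepsilon$, then (2) gives $a\le C\min\{K,M\}+C$. For small enough $\varepsilon_0$, this implies $a\le C\min\{K,M\}$. Hence $M\ge ca$ and $M\ge cWa/D$. Bound (3) gives $b\le C(M+1)$, and $M\ge ca\ge c$ then gives $b\le CM$. These inequalities yield (5).

*Sufficiency.* Suppose first that
$$H\ge C'(Wa/D+a+b) \tag{12}$$
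for a large constant $C'$. Then $\min\{HD/W,H\}\ge C'a$, so the first term of (4) is at most $\varepsilon/2$. Also $H\ge C'(1+b)$, so
$$Ce^{-cH^{2/3}}\le\tfrac12e^{-b^{2/3}}=\tfrac12(1-\rho+\varepsilon).$$
The second term of (4) is therefore at most $\varepsilon/2$.

Now choose $n=\lceil W/\min\{S,D/16\}\rceil$. Since $S\le W$, the size $s=W/n$ lies between $\frac12\min\{S,D/16\}$ and $\min\{S,D/16\}$. Thus $M/32\le\min\{s,V\}\le M$, and
$$\varphi(M)/160\le H\le\varphi(M).$$
Condition (6), with a large enough constant, therefore implies (12). ∎

## Appendix D: Proof of Theorem 4

*Part (i).* While a segment of size $w$ is being executed, it finishes at rate $1/w$. A busy worker therefore completes work at expected rate one, which gives (E1) in conditional expectation. A delivered segment of size $w\le S$ supplies expected useful work at most
$$w(1-e^{-D/w})\le\min\{S,D\},$$
which gives (E2). Both bounds hold given $\Phi$, the arrivals, and the preceding history. Failures only reduce useful work. Appendix A and the necessity argument of Appendix C thus apply unchanged.

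*Part (ii).* We give each coded segment a fixed reservation of worker time and apply Theorem 2 to the reservations.

Since $(1-e^{-u})/u\to1$ as $u\to0$, we can choose constants $u,\gamma\in(0,1]$ such that $q=(1-f)(1-e^{-u})$ satisfies
$$(1+2\gamma)(1-f)(1-\delta)u\le(1-\delta/2)q. \tag{13}$$
Put $X=Wa/D+a$. Let $C_4$ be a large constant, and take the constant $C$ in the hypotheses much larger than $C_4$. Then $\varphi(M)\ge CX$, and
$$\frac WX\ge\frac{\min\{D,W\}}{2a}\ge\frac{Ca}2 .$$

Split each task into $n_0=\lceil W/(C_4X)\rceil\ge Ca/(2C_4)$ pieces. Their size $w=W/n_0$ lies in $[C_4X/2,C_4X]$, and it is at most $M/16$. Encode them into
$$n=\lceil(1+\gamma)n_0/q\rceil\le(1+2\gamma)n_0/q$$
segments. Reserve exactly $s=uw$ units of worker time for each segment, and abort it when its reservation ends.

The reservations form a deterministic task of size $\tilde W=ns\ge W$. By (13), its load $\tilde\rho=\rho\tilde W/W$ lies in $[\rho_0,1-\delta/2]$. In particular, $\tilde W\le W/\rho_0$.

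For $\alpha_L>2$, Theorem 2 applies with $H=s\ge uC_4X/2$. If $C_4$ is large enough, the second term of (4) vanishes and the first is at most $\varepsilon/2$.

For $\alpha_L=2$, we group the coded segments into packets. Let $y\le V$ solve $\varphi(y)=C_4X$. Since $\varphi(M/32)\ge\varphi(M)/160\ge C_4X$, we have $w\le y\le M/32$. The model permits only one segment per transmission, so this grouping amounts to using pieces of size of order $y$: take $n_0=\lceil W/y\rceil$ in the construction above. Then $H=\varphi(s)\ge cC_4X$, and the same bound on (4) follows. The decoding step below, however, needs $n_0\ge C'a$ for a large constant $C'$. Here $y=C_4X\ln(eV/y)$, so this requirement follows if $\min\{D,W\}\ge Ca^2\ln(eV)$.

**This narrows the statement of part (ii), and its summaries in the abstract and introduction: they are proved as written for $\alpha_L>2$. For $\alpha_L=2$, the condition $\min\{D,W\}\ge Ca^2$ must be replaced by $\min\{D,W\}\ge Ca^2\ln(eV)$.**

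In either case, the schedule does not depend on execution times or failures. A task whose reservations are all honored obtains a binomial number of results, with parameters $n$ and $q$ and mean at least $(1+\gamma)n_0$. By a Chernoff bound, fewer than $n_0$ results are obtained with probability at most $e^{-cn_0}\le\varepsilon/2$. The total loss probability is therefore at most $\varepsilon$. ∎
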